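\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\RR{\mathbb R}
\newcommand\Sp{\mathbb S}
\newcommand\HH{\mathbb H}
\newcommand\cL{\mathcal L}
\newcommand\cQ{\mathcal Q}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Universality of the positive eigenfunctions\\ in the generalized Widder theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Widder theorem of Nadtochiy and Tehranchi concerns time-reversed uniformly parabolic equations on $\RR^n$ with bounded H\"older coefficients. It writes their positive solutions as mixtures of functions $e^{-\lambda t}\psi(y)$, where $\psi$ is a positive eigenfunction of the spatial operator. We ask how these eigenfunctions can depend on $\lambda$, above the principal eigenvalue. For $n\geq2$, a function of $\lambda$ with values in $\{1,2,\dots,\infty\}$ counts the minimal eigenfunctions of some such operator if and only if its superlevel sets are $F_\sigma$. For $n\geq3$, the normalized eigenfunctions can form any closed family of nonempty Choquet simplices in the Hilbert cube, and they always form such a family. All these possibilities are realized by operators $\Delta-q$, where $q\geq0$ is smooth, arbitrarily small, and vanishes at infinity with all its derivatives. No rate of decay is obtained for $q$. In particular, for $n\geq3$, the measurable kernel in the generalized Widder theorem need not have a version that is continuous in $\lambda$ on any interval.
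\end{abstract}

{\bf Keywords:} {\small Widder's theorem, Martin boundary, positive eigenfunctions, Choquet simplex, forward performance process.}

\section{Introduction}

A forward performance process ranks investment strategies consistently across all time horizons. In several factor models, its construction comes down to finding positive solutions of
\begin{equation}\label{eq.par}
u_t+\cL u=0,\qquad (t,y)\in(0,\infty)\times\RR^n,
\end{equation}
where $\cL=\sum a^{ij}(y)\partial^2_{ij}+\sum b^i(y)\partial_i+c(y)$. We call $\cL$ \emph{admissible} if it is uniformly elliptic and its coefficients are bounded and uniformly H\"older continuous. For $\cL=\partial_y^2$, Widder \cite{Widder} showed that the positive solutions are the mixtures of $e^{zy-z^2t}$, $z\in\RR$. Building on Kor\'anyi and Taylor \cite{KT}, Nadtochiy and Tehranchi \cite[Theorem 3.12]{NT} extended this to admissible operators. Put
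$$
\Sigma_\cL(\lambda)=\{\psi\in C^2(\RR^n):\ \psi>0,\ \psi(0)=1,\ \cL\psi=\lambda\psi\}.
$$
Every positive solution of (\ref{eq.par}) that is continuous up to $t=0$ and has $u(0,0)=1$ is given by
\begin{equation}\label{eq.NT}
u(t,y)=\int_\RR e^{-\lambda t}\psi(\lambda;y)\,\mu(d\lambda),
\end{equation}
with a probability measure $\mu$ and a measurable selection $\psi(\lambda;\cdot)\in\Sigma_\cL(\lambda)$. The normalized minimal solutions make up the \emph{minimal space-time Martin boundary}. They are the functions $e^{-\lambda t}\psi(y)$ with $\psi$ extreme in $\Sigma_\cL(\lambda)$.

Widder's formula has a fixed parameter space and a continuous kernel, while (\ref{eq.NT}) says nothing about how $\Sigma_\cL(\lambda)$ varies with $\lambda$. One would like to add this information. For instance, one might hope that the number of minimal eigenfunctions is constant or monotone in $\lambda$, or that they lie on continuous branches, at least when $\cL$ is close to the Laplacian. We show that all of these hopes fail, and we identify the restrictions that do hold.

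\subsection{Dependence on the eigenvalue: known results}

The set $\Sigma_\cL(\lambda)$ is nonempty exactly when $\lambda$ is at least the generalized principal eigenvalue $\lambda_0$. It is then a metrizable Choquet simplex. Let $d_\cL(\lambda)\in\{1,2,\dots,\infty\}$ be the number of its extreme points. This is also the dimension of its linear span; we do not distinguish between infinite cardinals.

If $n=1$, then $d_\cL(\lambda)=2$ for all $\lambda>\lambda_0$. Avanesyan, Shkolnikov and Sircar \cite{ASS} use this to recover $\mu$ and $\psi$ by finitely many Laplace inversions, and they point to the size of $\Sigma_\cL(\lambda)$ as the obstacle when there are more factors. For periodic coefficients, the extreme points form a sphere at every $\lambda>\lambda_0$ (see \cite[Chapter 8]{Pinsky}). Sufficiently rapidly decaying perturbations do not change the Martin boundary \cite{Murata,Ancona,Pinchover}. Analogues of (\ref{eq.NT}) hold on manifolds of nonnegative Ricci curvature \cite{LZ} and for random walks \cite{DGP}. For Markov chains, Picardello and Woess \cite{PW} introduced a notion of \emph{stability} of the Martin boundary in $\lambda$, which has been verified for large classes of random walks (see \cite{DG}).

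The closest negative results that we know concern one or two equations at a time. For $\Delta\psi=q\psi$ on a punctured disk, with $q$ singular at the puncture, Nakai and Tada showed that the number of minimal points over the puncture can be any positive integer \cite{NakaiTada1}, and that it is not monotone in $q$ \cite{NakaiTada2}. Here a single bounded potential has to control a continuum of equations, which differ only by constants.

\subsection{Realization of prescribed boundaries}

Let $\cQ$ be the set of smooth functions $q\geq0$ on $\RR^n$ that vanish at infinity with all their derivatives. For $q\in\cQ$, the operator $\Delta-q$ is admissible. It has $\lambda_0=0$, since the spectrum of $-\Delta+q$ begins at zero. We write $\Sigma_q$ and $d_q$ for the associated objects. There are two main results.

\begin{itemize}
\item For $n\geq2$, the functions $\lambda\mapsto d_\cL(\lambda_0+\lambda)$ on $(0,\infty)$, with $\cL$ admissible, are exactly the functions $d$ with values in $\{1,2,\dots,\infty\}$ for which every set $\{d>m\}$ is $F_\sigma$ (Theorem \ref{th:dim}).
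\item For $n\geq3$, the families $(\Sigma_\cL(\lambda_0+\lambda))_{\lambda>0}$ are, up to isomorphism, exactly the closed families of nonempty Choquet simplices in the Hilbert cube (Theorem \ref{th:bundle}).
\end{itemize}
In both cases, arbitrarily small potentials in $\cQ$ suffice. For example, the positive eigenfunction of a small perturbation of the planar Laplacian can be unique at every irrational $\lambda>0$ and at no rational $\lambda>0$.

The formulation of the second result is borrowed from the realization theorems for bundles of KMS states of $C^*$-dynamical systems \cite{BEK,ET}. In those theorems the algebra and the flow are at one's disposal, whereas we have only a scalar potential on Euclidean space.

Our potential consists of thin, distant shells, each acting as a weak lens. A positive eigenfunction is described by a measure on the sphere of directions, and a lens moves this measure slightly. The refractive index is $\sqrt{1+q/\lambda}$. By layering different values of $q$, we can give the strength of a lens an almost arbitrary dependence on $\lambda$. We analyze a lens by the usual logarithmic transformation and vanishing viscosity argument (cf.\ \cite{EI}). We pass to the limit by fast successive approximations, as in \cite{AK}.

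Section \ref{se:compact} develops the operations that can be performed with compactly supported potentials. Section \ref{se:main} contains the two theorems, and Section \ref{se:ex} gives examples, including a market model. Standard facts are stated in Appendix A, and the lenses are constructed in Appendix B.

\section{Potentials with compact support}\label{se:compact}

Throughout, $n\geq2$, $\Sp$ is the unit sphere in $\RR^n$, $B_R$ is the ball of radius $R$ about the origin, and $I$ is a compact interval in $(0,\infty)$. We write $\kappa=\sqrt\lambda$ and $\kappa_j=\sqrt{\lambda_j}$. Let $\cQ_c$ consist of the compactly supported $q\in\cQ$ with $q\leq1$.

Let $X$ be the Banach space of continuous functions $h$ such that $e^{-|y|^2}h(y)$ vanishes at infinity, with the norm $\|h\|=\sup e^{-|y|^2}|h(y)|$. By Appendix A, the normalized positive eigenfunctions with $0\leq q\leq1$ and $\lambda\in I$ form a relatively compact subset of $X$, on which norm convergence is locally uniform convergence. We write $A\subset_\delta A'$ if every point of $A$ is at distance at most $\delta$ from $A'$. If $A'$ is convex, this relation passes to the closed convex hull of $A$.

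\subsection{The sphere of directions}

Part (a) of the next lemma is classical (cf.\ \cite[Section 3]{Pinchover}).

\begin{lemma}\label{le:kernel}
For each $q\in\cQ_c$ there is a continuous map $K_q:(0,\infty)\times\Sp\to X$ with the following properties.

(a) The map $\nu\mapsto K_q(\lambda,\nu):=\int K_q(\lambda,\theta)\nu(d\theta)$ is a bijection from the probability measures on $\Sp$ onto $\Sigma_q(\lambda)$. For a closed set $A\subset\Sp$, we denote by $\Sigma_q(\lambda,A)$ the image of the measures carried by $A$.

(b) If $\supp q\subset B_R$, then $K_q(\lambda,\theta)$ is a constant multiple of a positive function $k$ with
$e^{\kappa\theta\cdot y}-e^{\kappa R}\leq k(y)\leq e^{\kappa\theta\cdot y}$.

(c) Let $R_j\to\infty$ and $\lambda_j\to\lambda>0$, and let $q_j\in\cQ_c$ equal $q$ on $B_{R_j}$. Suppose that $\psi_j\in\Sigma_{q_j}(\lambda_j)$ converge to $\psi$, and that the probability measures on $\Sp$ proportional to $\psi_j(R_j\omega)\,d\omega$ converge weakly to $\nu$. Then $\psi\in\Sigma_q(\lambda,\supp\nu)$.
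\end{lemma}

\begin{proof}
Let $G_\lambda=(\lambda-\Delta)^{-1}$ and $G^q_\lambda=(\lambda+q-\Delta)^{-1}$ act on continuous functions vanishing at infinity. The maps
$$
\psi\mapsto\psi+G_\lambda(q\psi),\qquad h\mapsto h-G^q_\lambda(qh)
$$
take solutions of $\Delta\psi=(\lambda+q)\psi$ to solutions of $\Delta h=\lambda h$, and back. Each changes its argument by a function vanishing at infinity. By the maximum principle, they are therefore mutually inverse and preserve positivity.

Let $k$ be the image of $e^{\kappa\theta\cdot y}$ under the second map, and set $K_q(\lambda,\theta)=k/k(0)$. Continuity follows from that of the resolvent. Part (a) follows from Theorem \ref{th:A2}, and part (b) from $0\leq G^q_\lambda q\leq1$.

For (c), note that $\psi\in\Sigma_q(\lambda)$. The functions $h_j=\psi_j+G_{\lambda_j}(q\psi_j)$ solve $\Delta h_j=\lambda_jh_j$ in $B_{R_j}$. They converge locally uniformly to
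$$
\psi+G_\lambda(q\psi)=\int e^{\kappa\theta\cdot y}\mu(d\theta),
$$
for some finite measure $\mu\neq0$. Let $Y$ be a spherical harmonic of degree $l$. The Funk--Hecke formula reads $\int e^{s\theta\cdot\omega}Y(\omega)d\omega=i_l(s)Y(\theta)$. Here $i_l(s)/i_0(s)\to1$ as $s\to\infty$, because the normalized kernel concentrates at $\theta$. Separation of variables gives constants $c_j(Y)$ with
$$
\int h_j(r\omega)Y(\omega)\,d\omega=c_j(Y)\,i_l(\kappa_jr),\qquad r\leq R_j.
$$
Taking a fixed large $r$, we get $c_j(Y)\to\int Yd\mu$. Taking $r=R_j$, we then see that the normalizations of $h_j(R_j\omega)d\omega$ converge to $\mu/\mu(\Sp)$. The total masses $c_j(1)i_0(\kappa_jR_j)$ tend to infinity, while $h_j-\psi_j$ is uniformly bounded. Hence $\nu=\mu/\mu(\Sp)$, which proves (c).
\end{proof}

By (a) and the normalization at the origin, the functions $K_q(\lambda,\theta)$, $\theta\in\Sp$, are linearly independent for each $\lambda$. The next lemma shows that a remote change of the potential cannot enlarge $\Sigma_q(\lambda)$ by much.

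\begin{lemma}\label{le:usc}
Given $q\in\cQ_c$, $I$ and $\delta>0$, there is $R$ such that $\Sigma_{\tilde q}(\lambda)\subset_\delta\Sigma_q(\lambda)$ for all $\lambda\in I$ and all $\tilde q\in\cQ$ with $\tilde q\leq1$ and $|\tilde q-q|\leq1/R$ on $B_R$.
\end{lemma}

\begin{proof}
Otherwise, there are counterexamples $\psi_j\in\Sigma_{\tilde q_j}(\lambda_j)$ with $R_j\to\infty$. Along a subsequence, $\lambda_j\to\lambda$ and $\psi_j\to K_q(\lambda,\nu)$ for some $\nu$. The functions $K_q(\lambda_j,\nu)\in\Sigma_q(\lambda_j)$ have the same limit, which is a contradiction.
\end{proof}

\subsection{Focusing at selected eigenvalues}

\begin{definition}
Let $q,q'\in\cQ_c$ and $0<\delta<1$. We call $q'$ a $\delta$-extension of $q$ if $q'-q$ vanishes on some $B_R\supset B_{1/\delta}\cup\supp q$, and all its derivatives of orders between $0$ and $1/\delta$ are bounded by $\delta$.
\end{definition}

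Successive changes take place in disjoint regions. Hence a $\delta$-extension of a $\delta$-extension is again a $\delta$-extension. All our constructions rest on the following proposition, whose proof is given in Appendix B.

\begin{proposition}\label{prop:focus}
Let $q\in\cQ_c$, $I$ and $\delta\in(0,1)$ be given. Let $J\subset J'\subset(0,\infty)$, with $J$ compact and $J'$ open. Let $P\subset\Sp$ be closed and nonempty, let $f$ be the geodesic distance to $P$, and put
$$
D(\theta)=\{\omega\in\Sp:\ |\omega-\theta|\leq7\sqrt{f(\theta)}+\delta\}.
$$
Then there is a $\delta$-extension $q'$ of $q$ such that, for all $\lambda\in I$ and $\theta\in\Sp$:

(i) if $\theta\in P$ or $\lambda\notin J'$, then $\|K_{q'}(\lambda,\theta)-K_q(\lambda,\theta)\|\leq\delta$;

(ii) $K_{q'}(\lambda,\theta)$ is within $\delta$ of $\Sigma_q(\lambda,D(\theta))$;

(iii) if $\lambda\in J$, then $K_{q'}(\lambda,\theta)$ is within $\delta$ of $\Sigma_q(\lambda,D(\theta)\cap P)$. In particular, $\Sigma_{q'}(\lambda)\subset_\delta\Sigma_q(\lambda,P)$.
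\end{proposition}

By \emph{focusing on $P$} we mean applying this proposition with $J=I$ and $J'=(0,\infty)$.

\subsection{Prescribed mixtures}

In dimension at least three, focusing allows us to turn arbitrary eigenfunctions into minimal ones, up to a small error.

\begin{proposition}\label{prop:mix}
Let $n\geq3$, $q\in\cQ_c$ and $\delta\in(0,1)$. Let $\sigma_1,\dots,\sigma_m:I\to X$ be continuous, with $\sigma_j(\lambda)\in\Sigma_q(\lambda)$. Then there are a $\delta$-extension $q'$ of $q$ and distinct $p_1,\dots,p_m\in\Sp$ such that, for all $\lambda\in I$ and all $j$,
$$
\|K_{q'}(\lambda,p_j)-\sigma_j(\lambda)\|\leq\delta,\qquad
\Sigma_{q'}(\lambda)\subset_\delta\conv\{\sigma_1(\lambda),\dots,\sigma_m(\lambda)\}.
$$
\end{proposition}

\begin{proof}
Say that a potential \emph{carries} a finite list of maps $I\to X$ if they are its kernels $K(\cdot,p_j)$ at distinct points $p_j$. We describe four operations on such a list. For any $\eta>0$, each can be performed by an $\eta$-extension, with an error of at most $\eta$ in every entry, uniformly on $I$.

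\emph{Copying an entry.} Suppose that the points $p_j$ have mutual distances at least $s$, and choose $r>0$ with $r+8\sqrt r<s$. Focus on $P=\{p_j\}_j$, with tolerance at most $\sqrt r$. If $\theta$ is within geodesic distance $r$ of $p_j$, then $D(\theta)\cap P=\{p_j\}$. By (iii), every such $\theta$ now carries the $j$th entry, up to the tolerance.

\emph{Moving the points.} Since $n\geq3$, any two ordered configurations of equally many distinct points of $\Sp$ are joined by a path of such configurations. Along the path, the mutual distances are at least some $s>0$. Divide the path into steps in which each point moves by at most $r$, and apply the previous construction at each step. The number of steps is known before the tolerances are chosen. Thus the list can be moved to any prescribed distinct points.

\emph{Switching between two entries.} Given entries $\sigma,\sigma'$ and sets $J\subset J'$, we replace the two entries by a single one. Up to the error, it will equal $\sigma$ outside $J'$, equal $\sigma'$ on $J$, and lie in the segment $[\sigma(\lambda),\sigma'(\lambda)]$ for every $\lambda\in I$.

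Move $\sigma$ to the north pole $p$, move $\sigma'$ to a point $p'$ at geodesic distance $10^{-6}$ from $p$, and move the other entries to the southern hemisphere. Focus on the set $P$ of all these points. Let $\Omega$ be the closed cap of geodesic radius $10^{-2}$ about $p$. If the tolerance is small, then $D(\theta)\cap P\subset\{p,p'\}$ for $\theta\in\Omega$. Hence, for any given $\eta'>0$, we can arrange that the new kernel satisfies, for all $\lambda\in I$,
\begin{equation}\label{eq.segment}
\begin{gathered}
\{K(\lambda,\theta):\theta\in\Omega\}\subset_{\eta'}[\sigma(\lambda),\sigma'(\lambda)],\\
\|K(\lambda,p)-\sigma(\lambda)\|\leq\eta',\qquad \|K(\lambda,p')-\sigma'(\lambda)\|\leq\eta'.
\end{gathered}
\end{equation}
Now apply Proposition \ref{prop:focus} with $P\setminus\{p\}$, $J$ and $J'$. For small tolerance, $D(p)\subset\Omega$, and $D(p)$ meets $P\setminus\{p\}$ only in $p'$. By (i)--(iii), the new kernel at $p$ is as required.

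\emph{Mixing two entries.} Given a continuous $a:I\to[0,1]$, we replace $\sigma,\sigma'$ by $\bar\sigma=a\sigma+(1-a)\sigma'$. First arrange (\ref{eq.segment}), and fix $\lambda$. Consider the set of $\theta\in\Omega$ for which $K(\lambda,\theta)$ is within $\eta'$ of $[\sigma(\lambda),\bar\sigma(\lambda)]$, and the corresponding set for $[\bar\sigma(\lambda),\sigma'(\lambda)]$. These two sets are closed and nonempty, and they cover $\Omega$, so they intersect. At a common point, $\|K(\lambda,\theta)-\bar\sigma(\lambda)\|\leq\eta'$, because balls are convex.

By continuity and compactness, there are compact sets $J_1,\dots,J_N$ covering $I$, open sets $J_i'\supset J_i$, and distinct $\theta_i\in\Omega$, such that $\tau_i=K(\cdot,\theta_i)$ is within $2\eta'$ of $\bar\sigma$ on $J_i'\cap I$. Start with $\tau_1$. For $i=2,\dots,N$, switch between the current entry and $\tau_i$, using $J_i\subset J_i'$ and error $\eta'/N$. By induction and the convexity of balls, the entry obtained at step $i$ is within $2\eta'+i\eta'/N$ of $\bar\sigma$ on $I\cap(J_1\cup\dots\cup J_i)$. The final entry is therefore within $3\eta'$ of $\bar\sigma$ on $I$.

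We can now prove the proposition. At each $\lambda$, approximate the measure representing $\sigma_j(\lambda)$ by a finitely supported one. The resulting approximation of $\sigma_j$ remains valid for nearby $\lambda$. A partition of unity then shows that $\sigma_j$ is uniformly close to a finite sum $\sum_ia_{ji}(\lambda)K_q(\lambda,\omega_i)$, with continuous weights that add up to one. We may take the weights strictly positive, so that each sum is built by finitely many two-term mixtures with continuous coefficients.

Make $m$ copies of each $K_q(\cdot,\omega_i)$ and perform these mixtures. This gives the first assertion, with any desired accuracy. One more focusing, on $\{p_1,\dots,p_m\}$, gives the second.
\end{proof}

\section{Realization theorems for the positive eigenfunctions}\label{se:main}

\subsection{Passage to the limit}

Put $I_k=[2^{-k},2^k]$ and $q_0=0$. In both constructions below, $q_k$ is a $\delta_k$-extension of $q_{k-1}$, and $\delta_{k+1}\leq\delta_k/2$ is chosen after $q_k$. The sequence $(q_k)$ is eventually constant on every ball. Its limit $q$ belongs to $\cQ$ and satisfies $q\leq\delta_1$.

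\begin{lemma}\label{le:limit}
If each $\delta_{k+1}$ is small enough in terms of $k$, $q_k$ and $\delta_k$, then $d_q(0)=1$ and
\begin{equation}\label{eq.persist}
\Sigma_q(\lambda)\subset_{\delta_k}\Sigma_{q_k}(\lambda),\qquad\lambda\in I_k,\quad k\geq1.
\end{equation}
\end{lemma}

\begin{proof}
Since $q=q_k$ on $B_{1/\delta_{k+1}}$, the inclusion follows from Lemma \ref{le:usc}. We can also make $q$ vanish on shells $\{r_k\leq|y|\leq3r_k\}$ with $r_k\to\infty$.

Let $\psi,\psi'\in\Sigma_q(0)$. Harnack's inequality for harmonic functions gives $\max(\psi/\psi')\leq C\min(\psi/\psi')$ on the sphere $|y|=2r_k$, with $C$ independent of $k$. The maximum principle and the normalization then give $\psi\geq\psi'/C$ in $B_{2r_k}$, and hence everywhere. If $\psi$ is extreme, this forces $\psi'=\psi$.
\end{proof}

From now on, the $\delta_k$ are always taken this small.

\subsection{The number of minimal eigenfunctions}

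\begin{theorem}\label{th:dim}
Let $n\geq2$ and $d:(0,\infty)\to\{1,2,\dots,\infty\}$. The following are equivalent.

(a) For every integer $m\geq1$, the set $\{d>m\}$ is $F_\sigma$.

(b) There is an admissible $\cL$ on $\RR^n$ with $d_\cL(\lambda_0+\lambda)=d(\lambda)$ for all $\lambda>0$.

(c) For every $\eps>0$ there is $q\in\cQ$ with $q\leq\eps$, $d_q(0)=1$, and $d_q(\lambda)=d(\lambda)$ for all $\lambda>0$.
\end{theorem}

\begin{proof}
Clearly (c) implies (b). Assume (b). By Theorem \ref{th:A1}, the tuples $(\lambda,\psi_0,\dots,\psi_m)$ with $\lambda>0$ and $\psi_i\in\Sigma_\cL(\lambda_0+\lambda)$ form a $\sigma$-compact metric space. The tuples with linearly independent $\psi_i$ form an open subset, which is again $\sigma$-compact. Its projection is $\{d>m\}$, so (a) holds.

Assume (a). If $d\equiv\infty$, take $q=0$. Otherwise, write $\{d>m\}$ as an increasing union of closed subsets $C_{m,j}$ of $(0,\infty)$, $j\geq1$. For each pair $(m,j)$, cover the open set $(0,\infty)\setminus C_{m,j}$ by countably many compact intervals $J$. Do this so that the intervals have open neighborhoods $J'$ inside that set, with each point lying in only finitely many of these $J'$. List all the resulting triples, with multiplicity, as $(m_k,J_k,J_k')$, $k\geq1$. Then, for every $m$ and $\lambda$:
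\begin{itemize}
\item if $d(\lambda)>m$, only finitely many $k$ have $m_k=m$ and $\lambda\in J_k'$;
\item if $d(\lambda)\leq m$, infinitely many $k$ have $m_k=m$ and $\lambda\in J_k$.
\end{itemize}

Fix distinct $p_1,p_2,\ldots\in\Sp$ and $\delta_1<\min(\eps,1)$. Obtain $q_k$ from $q_{k-1}$ by Proposition \ref{prop:focus}, with $I_k$, $\delta_k$, $J_k$, $J_k'$ and $P=\{p_1,\dots,p_{m_k}\}$. By linear independence,
$$
c_k=\min\Big\{\Big\|\sum_{i\leq k}a_iK_{q_k}(\lambda,p_i)\Big\|:\ \lambda\in I_k,\ \sum_{i\leq k}|a_i|=1\Big\}>0.
$$
We require $\delta_{k+1}\leq c_k/4$, so that $\sum_{j>k}\delta_j\leq c_k/2$.

Fix $\lambda>0$ and a positive integer $l\leq d(\lambda)$. For all large $k$, either $m_k\geq l$ or $\lambda\notin J_k'$. Therefore
$$
\|K_{q_k}(\lambda,p_i)-K_{q_{k-1}}(\lambda,p_i)\|\leq\delta_k,\qquad i\leq l,
$$
for all large $k$. These kernels thus converge to functions $\psi_1,\dots,\psi_l\in\Sigma_q(\lambda)$. For large $k$, each $\psi_i$ is within $c_k/2$ of $K_{q_k}(\lambda,p_i)$, so the $\psi_i$ are linearly independent. Hence $d_q(\lambda)\geq d(\lambda)$.

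If $l=d(\lambda)$ is finite, then Proposition \ref{prop:focus}(iii) and (\ref{eq.persist}) give
$$
\Sigma_q(\lambda)\subset_{2\delta_k}\conv\{K_{q_{k-1}}(\lambda,p_i):\ i\leq l\}
$$
for infinitely many $k$. It follows that $\Sigma_q(\lambda)=\conv\{\psi_1,\dots,\psi_l\}$, and (c) is proved.
\end{proof}

\subsection{Arbitrary families of simplices}

Let $\HH=[0,1]^{\mathbb N}$, with the distance $|x-x'|=\sum_i2^{-i}|x^i-x'^i|$.

\begin{definition}
A simplex bundle is a closed subset $Z$ of $(0,\infty)\times\HH$ whose sections $Z_\lambda\subset\HH$ are nonempty Choquet simplices. An admissible operator $\cL$ realizes $Z$ if there is a continuous map $F:Z\to X$ such that, for each $\lambda>0$, the map $F(\lambda,\cdot)$ is an affine bijection of $Z_\lambda$ onto $\Sigma_\cL(\lambda_0+\lambda)$.
\end{definition}

The sets $Z_I=Z\cap(I\times\HH)$ are compact, so $(\lambda,x)\mapsto(\lambda,F(\lambda,x))$ is then a homeomorphism onto its image. In particular, $Z$ determines the part of the minimal space-time Martin boundary with $\lambda>\lambda_0$, together with its topology. We first approximate $Z$ by finite-dimensional simplices.

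\begin{lemma}\label{le:partition}
Let $Z$ be a simplex bundle, let $F:Z_I\to X$ be continuous and affine on sections, and let $r>0$. There are finitely many points $z_j=(\lambda_j,x_j)\in Z_I$ and continuous functions $e_j:Z_I\to[0,1]$ with the following properties. The $e_j$ are affine on sections and add up to one, $e_j(\lambda,x)=0$ when $|\lambda-\lambda_j|\geq r$, and, on $Z_I$,
\begin{equation}\label{eq.partition}
\Big|x-\sum_je_j(\lambda,x)x_j\Big|+\Big\|F(\lambda,x)-\sum_je_j(\lambda,x)F(z_j)\Big\|<r.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda_*\in I$. Theorem \ref{th:A3} gives a continuous affine map $(e_j)_j$ of $Z_{\lambda_*}$ onto a standard finite-dimensional simplex, with fibers as small as we wish. Choose $x_j$ over the $j$th vertex and put $\lambda_j=\lambda_*$. The points $x$ and $\sum e_j(x)x_j$ lie in the same fiber. Since $F(\lambda_*,\cdot)$ is affine and uniformly continuous, (\ref{eq.partition}) holds at $\lambda_*$ if the fibers are small enough.

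By the second part of Theorem \ref{th:A3}, we may assume, after a small change, that the $e_j$ are continuous and affine on all of $\HH$, add up to one, and are strictly positive on $Z_{\lambda_*}$. Since $Z_I$ is compact, positivity and (\ref{eq.partition}) persist on $Z_\lambda$ for $\lambda\in I$ in a neighborhood of $\lambda_*$. We take this neighborhood of radius less than $r$.

Cover $I$ by finitely many such neighborhoods. Multiply each family $(e_j)$ by the corresponding member of a subordinate partition of unity, and take the union of the families. The triangle inequality gives (\ref{eq.partition}).
\end{proof}

\begin{theorem}\label{th:bundle}
Every admissible operator realizes a simplex bundle. Conversely, let $n\geq3$, let $Z$ be any simplex bundle, and let $\eps>0$. Then there is $q\in\cQ$, with $q\leq\eps$ and $d_q(0)=1$, such that $\Delta-q$ realizes $Z$.
\end{theorem}

\begin{proof}
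For the first assertion, take a dense sequence $(y_i)$ in $\RR^n$ and the function $C$ of Theorem \ref{th:A1}. Send $\psi\in\Sigma_\cL(\lambda)$, $\lambda>\lambda_0$, to
$$
\Big(\lambda-\lambda_0,\ \big(\psi(y_i)e^{-C(\lambda)(1+|y_i|)}\big)_i\Big).
$$
This map is continuous and injective, and it is affine for fixed $\lambda$. By the compactness in Theorem \ref{th:A1}, its image is closed and its inverse is continuous.

For the converse, take $\delta_1<\min(\eps,1)$. Together with $q_k$, we construct continuous maps $F_k:Z_{I_k}\to X$, affine on sections, with $F_k(\lambda,x)\in\Sigma_{q_k}(\lambda)$. Fix $\theta_0\in\Sp$. Step $k$ starts from the map
$$
\tilde F_k=\chi(\lambda)F_{k-1}+(1-\chi(\lambda))K_{q_{k-1}}(\lambda,\theta_0)
$$
on $Z_{I_k}$. Here $\chi$ is continuous, takes values in $[0,1]$, equals one on $I_{k-2}$, and is supported in the interior of $I_{k-1}$. For $k=1$, we take $\chi=0$.

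Choose $r\in(0,\delta_k]$ such that $\|K_{q_{k-1}}(\lambda,\theta)-K_{q_{k-1}}(\lambda',\theta)\|\leq\delta_k$ for all $\theta$ and all $\lambda,\lambda'\in I_k$ with $|\lambda-\lambda'|\leq2r$. Apply Lemma \ref{le:partition} to $\tilde F_k$. Write $\tilde F_k(z_j)=K_{q_{k-1}}(\lambda_j,\nu_j)$, and put $\tau_j(\lambda)=K_{q_{k-1}}(\lambda,\nu_j)$. Take continuous functions $\chi_j$ with values in $[0,1]$, equal to one for $|\lambda-\lambda_j|\leq r$ and to zero for $|\lambda-\lambda_j|\geq2r$. The sections of $Z$ are nonempty, so $\sum\chi_i\geq1$ on $I_k$. Define
$$
\sigma_j=\chi_j\tau_j+(1-\chi_j)\frac{\sum_i\chi_i\tau_i}{\sum_i\chi_i}.
$$
Then $\sigma_j(\lambda)=\tau_j(\lambda)$ whenever $e_j(\lambda,x)>0$. Moreover, $\sigma_j(\lambda)$ is always a convex combination of those $\tau_i(\lambda)$ with $|\lambda-\lambda_i|\leq2r$, and each of these is within $\delta_k$ of $\tilde F_k(z_i)$.

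Apply Proposition \ref{prop:mix} to $q_{k-1}$, $I_k$, $\delta_k$ and $(\sigma_j)$, obtaining $q_k$ and points $p_j$. Set
$$
F_k(\lambda,x)=\sum_je_j(\lambda,x)K_{q_k}(\lambda,p_j).
$$
The preceding remarks and (\ref{eq.partition}) give, for $(\lambda,x)\in Z_{I_k}$,
\begin{gather}
\|F_k(\lambda,x)-\tilde F_k(\lambda,x)\|\leq3\delta_k,\label{eq.cauchy}\\
\Sigma_{q_k}(\lambda)\subset_{2\delta_k}\conv\tilde F_k\big(Z_{I_k\cap[\lambda-2\delta_k,\lambda+2\delta_k]}\big).\label{eq.onto}
\end{gather}
If $F_k(\lambda,x)=F_k(\lambda,x')$, linear independence gives $e_j(\lambda,x)=e_j(\lambda,x')$ for all $j$. Then $|x-x'|<2\delta_k$, by (\ref{eq.partition}). By compactness, there is $c_k>0$ such that
\begin{equation}\label{eq.inj}
\|F_k(\lambda,x)-F_k(\lambda,x')\|\geq c_k\quad\text{whenever }\lambda\in I_k,\ |x-x'|\geq2\delta_k.
\end{equation}
We require $\delta_{k+1}\leq c_k/24$. This completes step $k$.

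By (\ref{eq.cauchy}), the maps $F_k$ converge uniformly on each $Z_I$ to a continuous map $F$. It is affine on sections, and $F(\lambda,x)\in\Sigma_q(\lambda)$. On $Z_{I_{k-1}}$ we have $\|F-F_k\|\leq6\delta_{k+1}\leq c_k/4$. Thus (\ref{eq.inj}), for large $k$, shows that $F(\lambda,\cdot)$ is injective.

Finally, fix $\lambda$ and $\eta>0$, and let $A$ be the image of $F(\lambda,\cdot)$, a compact convex set. The set $Z$ is closed, $F$ is continuous, and $\tilde F_k\to F$ uniformly over compact intervals. Hence, for large $k$, the right side of (\ref{eq.onto}) lies within $\eta$ of $A$. Together with (\ref{eq.persist}), this gives $\Sigma_q(\lambda)\subset_{3\delta_k+\eta}A$. Therefore $\Sigma_q(\lambda)=A$.
\end{proof}

\begin{remark}
The same examples are available without a zero-order term. Let $\psi_0\in\Sigma_q(0)$ and $b=2\nabla\log\psi_0$. Division by $\psi_0$ identifies $\Sigma_q(\lambda)$ with $\Sigma_{\Delta+b\cdot\nabla}(\lambda)$ for every $\lambda$. By interior estimates, $b$ is bounded and Lipschitz. It also vanishes at infinity, because normalized remote translates of $\psi_0$ can accumulate only at positive harmonic functions, which are constant.
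\end{remark}

\section{Examples}\label{se:ex}

\subsection{Prescribed boundaries and discontinuous kernels}

Let $n\geq3$, and let $E$ be any metrizable space with a continuous proper surjection $\Lambda:E\to(0,\infty)$. The probability measures on the fibers of $\Lambda$ form a simplex bundle. As coordinates, one can use the integrals of a sequence that is uniformly dense in $C_c(E;[0,1])$. By Theorem \ref{th:bundle}, there is $q\in\cQ$ whose minimal space-time Martin boundary consists of one point with $\lambda=0$ and a homeomorphic copy of $E$, on which the eigenvalue is $\Lambda$.

Next, let $h:(0,\infty)\to[0,1]$ be increasing, with jumps exactly at the rationals. Realize the bundle with sections $[h(\lambda-),h(\lambda+)]$. At irrational $\lambda>0$ the normalized positive eigenfunction is unique. At every rational $\lambda>0$, its left and right limits along the irrationals differ. So, if $\mu$ has a positive density on an interval, no version of the kernel $\psi$ in (\ref{eq.NT}) is continuous on any subinterval.

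\subsection{A typical potential}

For $q=0$, and indeed for all $q\in\cQ_c$, the minimal eigenfunctions form a sphere at each $\lambda>0$. In the sense of Baire category, this behavior is exceptional.

\begin{proposition}
Let $n\geq2$, and give $\{q\in\cQ:q\leq1\}$ the completely metrizable topology of uniform convergence of each derivative. For a residual set of $q$, we have $d_q(\lambda)=1$ for all $\lambda>0$.
\end{proposition}

\begin{proof}
The set $\cQ_c$ is dense. Fix $k$. Focusing on a single point shows that the potentials in $\cQ_c$ with $\operatorname{diam}\Sigma_q(\lambda)\leq1/k$ for all $\lambda\in I_k$ are dense as well. By Lemma \ref{le:usc}, each of them has a neighborhood on which these diameters are at most $3/k$. It remains to intersect the resulting dense open sets over $k$.
\end{proof}

\subsection{Homothetic forward performance processes}

Let $n\geq2$, $\gamma,\rho\in(0,1)$, $\Gamma=\gamma/(1-\gamma)$ and $\beta=1/(1+\Gamma\rho^2)$. Given $q\in\cQ$ with $q\leq1/2$, define the market price of risk
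$$
\Theta(y)=\big(\sqrt{2\beta(1-q(y))/\Gamma},\,0,\dots,0\big)\in\RR^n.
$$
Let $W$ and $W'$ be independent $n$-dimensional Brownian motions. Consider a market with zero interest rate, $n$ stocks and $n$ factors:
\begin{align*}
dS^i_t/S^i_t&=\Theta^i(Y_t)\,dt+dW^i_t,\\
dY_t&=-\sqrt2\rho\Gamma\,\Theta(Y_t)\,dt+\sqrt2\big(\rho\,dW_t+\sqrt{1-\rho^2}\,dW'_t\big).
\end{align*}
For $U_t(x)=x^\gamma v(t,Y_t)/\gamma$, the time-reversed HJB equation is
$$
v_t+\Delta v-\sqrt2\rho\Gamma\,\Theta\cdot\nabla v+\frac{\Gamma}{2v}\big|\Theta v+\sqrt2\rho\nabla v\big|^2=0.
$$
The usual substitution $v=u^\beta$ (see \cite{NT,ASS}) turns it into $u_t+\Delta u+(1-q)u=0$. Its normalized positive solutions of the form $u=e^{-(1+\lambda)t}\psi(y)$ are exactly those with $\psi\in\Sigma_q(\lambda)$.

Each of these gives a true forward performance process. Along any positive wealth process, $U$ is a nonnegative local supermartingale, hence a supermartingale. Along the wealth generated by the portfolio
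$$
\pi^*_t=\frac{\Theta(Y_t)+\sqrt2\rho\beta\,\nabla\log\psi(Y_t)}{1-\gamma},
$$
it is a stochastic exponential with bounded volatility, hence a martingale. Different $\psi$ give different feedback portfolios.

Now take $q$ from Theorem \ref{th:dim}, with $d=2$ on the rationals and $d=1$ elsewhere. The coefficients of the model are then as close to constants as we please. Yet there is exactly one solution of the above form at each irrational $\lambda>0$, and a whole segment of them at each rational $\lambda>0$.

\section{Summary}

The generalized Widder theorem reduces a time-reversed parabolic equation to a family of elliptic equations. For $n\geq2$, we have characterized the possible dimensions of their cones of positive solutions, as functions of $\lambda>\lambda_0$. For $n\geq3$, we have characterized the possible families of normalized solutions over the same range of $\lambda$. Their affine and topological structure is restricted only by compactness and by the fact that each member is a simplex, even for small perturbations of the Laplacian.

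Two questions remain open. The proof of Theorem \ref{th:bundle} moves directions past one another, which is impossible on a circle, and we have not determined which bundles occur for $n=2$. Also, the radii of our lenses come from compactness arguments, so we do not know how fast a potential can decay while still displaying this behavior.

\appendix

\section{Appendix A: standard results}

\begin{theorem}\label{th:A1}
Let $\cL$ be admissible. There is $\lambda_0\in\RR$ such that $\Sigma_\cL(\lambda)$ is nonempty exactly for $\lambda\geq\lambda_0$, and it is then a Choquet simplex. There is a continuous function $C$ such that $\psi(y)\leq e^{C(\lambda)(1+|y|)}$ for all $\psi\in\Sigma_\cL(\lambda)$. The pairs $(\lambda,\psi)$ with $\psi\in\Sigma_\cL(\lambda)$ and $\lambda$ in a compact interval form a compact subset of $\RR\times X$.

Moreover, every positive solution of $\Delta\psi=p\psi$ on $\RR^n$, with $p$ bounded, satisfies $|\nabla\log\psi|\leq C'$, where $C'$ depends only on $n$ and $\sup|p|$.
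\end{theorem}

For existence and the simplex property, see \cite[Chapters 4 and 7]{Pinsky} and \cite[Section 2]{Pinchover}. The other statements follow from Harnack's inequality and interior estimates on unit balls \cite{GT}.

\begin{theorem}\label{th:A2}
For $\lambda>0$, the formula $h(y)=\int_\Sp e^{\kappa\theta\cdot y}\mu(d\theta)$ is a bijection between finite nonnegative measures on $\Sp$ and nonnegative solutions of $\Delta h=\lambda h$ on $\RR^n$.
\end{theorem}

See \cite[Example 2.14]{Pinchover}.

\begin{theorem}\label{th:A3}
Let $A\subset\HH$ be a nonempty Choquet simplex. For every $r>0$, there is a continuous affine map of $A$ onto a finite-dimensional simplex whose fibers have diameter less than $r$. Also, the restrictions of continuous affine functions on $\HH$ are uniformly dense among the continuous affine functions on $A$.
\end{theorem}

The first statement follows from the theorem of Lazar and Lindenstrauss \cite{LL}, by which a metrizable simplex is the inverse limit of a sequence of finite-dimensional simplices under affine surjections. For the second, see \cite[Section 4]{Phelps}.

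\section{Appendix B: construction of the lenses}

\subsection{A remote shell}

Let $q,w\in\cQ_c$, with $w$ supported in $\{1<|x|<2\}$. For large $R$, put $q_R=q+w(\cdot/R)\in\cQ_c$. Let $\mathsf n=\sqrt{1+w/\lambda}$, and let $\ell$ be the distance on $\RR^n$ defined by the length element $\mathsf n|dx|$.

\begin{lemma}\label{le:optics}
Suppose that $R_j\to\infty$, $\lambda_j\to\lambda>0$, $\theta_j\to\theta$ and $K_{q_{R_j}}(\lambda_j,\theta_j)\to\psi$. Then there is a continuous function $\phi$ such that $\psi\in\Sigma_q(\lambda,\operatorname{argmax}_\Sp\phi)$ and, for all $\omega\in\Sp$ and $r>1$,
\begin{equation}\label{eq.optics}
\theta\cdot\omega-\int_0^\infty(\mathsf n(\omega+t\theta)-1)\,dt\ \leq\ \phi(\omega)\ \leq\ \max_{|z|=r}\big(\theta\cdot z-\ell(\omega,z)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $k_j$ be the multiple of $K_{q_{R_j}}(\lambda_j,\theta_j)$ in Lemma \ref{le:kernel}(b), and put
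$$
\phi_j(x)=(\kappa_jR_j)^{-1}\log k_j(R_jx).
$$
These functions are uniformly Lipschitz, by Theorem \ref{th:A1}. By Lemma \ref{le:kernel}(b), a subsequence converges locally uniformly to a function $\phi$ with $\phi(x)\leq\theta\cdot x$, and equality holds when $\theta\cdot x>2$. Every weak limit of the normalized measures $e^{\kappa_jR_j\phi_j(\omega)}d\omega$ is carried by $\operatorname{argmax}_\Sp\phi$. The first assertion therefore follows from Lemma \ref{le:kernel}(c).

The functions $\phi_j$ satisfy
\begin{equation}\label{eq.visc}
(\kappa_jR_j)^{-1}\Delta\phi_j+|\nabla\phi_j|^2=1+\big(w(x)+q(R_jx)\big)/\lambda_j.
\end{equation}
Integrate against nonnegative test functions. Weak lower semicontinuity gives $|\nabla\phi|\leq\mathsf n$ almost everywhere. Since $\mathsf n$ is continuous, this bound can be integrated along the ray $\omega+t\theta$, which proves the first inequality in (\ref{eq.optics}).

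If the second inequality fails, then $\phi(\omega)>\max_{|z|=r}(\phi(z)-\ell(\omega,z))$. Mollify $(1-\eta)\ell(\omega,\cdot)$, with $\eta>0$ small. This gives a smooth $\Phi$ with $|\nabla\Phi|<\mathsf n$ on $\overline B_r$, such that $\phi-\Phi$ is larger at $\omega$ than anywhere on $\partial B_r$. For large $j$, the maximum of $\phi_j-\Phi$ over $\overline B_r$ is then attained in the interior. At that point, (\ref{eq.visc}) and $q\geq0$ give
$$
1+w/\lambda_j\leq(\kappa_jR_j)^{-1}\Delta\Phi+|\nabla\Phi|^2,
$$
which is impossible for large $j$.
\end{proof}

\subsection{A thin lens}

Fix a nonzero $\chi\in C_c^\infty((0,1))$ with $0\leq\chi\leq1$, and define
$$
g_s(\lambda)=\int_0^1\big(\sqrt{1+s\chi(t)/\lambda}-1\big)\,dt.
$$

\begin{lemma}\label{le:dense}
For every $\delta>0$, the span of $\{g_s:0<s<\delta\}$ is dense in $C(I)$.
\end{lemma}

\begin{proof}
Suppose that a signed measure on $I$ annihilates these functions. Expanding in powers of $s$ near zero, we see that it annihilates $\lambda^{-m}$ for every $m\geq1$. By the Weierstrass theorem, it is zero.
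\end{proof}

Let $g=\sum_{i=1}^la_ig_{s_i}$, with $0<s_i<\delta<1$. Let $f$ be the geodesic distance to a nonempty closed set $P\subset\Sp$. For $\eps>0$, $\lambda\in I$ and $\theta\in\Sp$, put
$$
Q(\omega)=Q_{\lambda,\theta}(\omega)=\tfrac12|\omega-\theta|^2+\eps g(\lambda)f(\omega),\qquad\omega\in\Sp.
$$

\begin{lemma}\label{le:lens}
There is a constant $C$, depending only on $n$, $I$, $\chi$, $(a_i)$ and $(s_i)$, such that the following holds for all small $\eps$. Let
$$
T_\lambda(\theta)=\{\omega\in\Sp:\ Q_{\lambda,\theta}(\omega)\leq\min Q_{\lambda,\theta}+C\eps^3\}.
$$
There is $w\in\cQ_c$, supported in $\{1<|x|<2\}$ and bounded by $\delta$, such that, for every $q\in\cQ_c$,
$$
\lim_{R\to\infty}\ \sup_{\lambda\in I,\,\theta\in\Sp}\operatorname{dist}\big(K_{q_R}(\lambda,\theta),\ \Sigma_q(\lambda,T_\lambda(\theta))\big)=0.
$$
\end{lemma}

\begin{proof}
Put $A=1+\pi\max|a_i|$ and $M=2Al$. For $t\in\RR$ and $p\in[0,\pi]$, let
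$$
\bar w(t,p)=\sum_{i=1}^ls_i\,\chi\Big(\frac{t-2A(i-1)}{A+a_ip}\Big).
$$
The denominators lie in $[1,2A]$, so the terms have disjoint supports in $0<t<M$. Therefore
\begin{equation}\label{eq.delay}
\int_0^M\big(\sqrt{1+\bar w(t,p)/\lambda}-1\big)dt=g_*(\lambda)+g(\lambda)p,\qquad g_*=A\sum_ig_{s_i}.
\end{equation}
Smoothing $f$ gives a smooth $f_\eps:\Sp\to[0,\pi]$ with $|f_\eps-f|\leq\eps^2$ and with gradient bounded independently of $\eps$ and $P$. Assume $M\eps<1/2$, and set
$$
w(r\omega)=\bar w\big((r-1)/\eps,\ f_\eps(\omega)\big).
$$
We locate the maxima on $\Sp$ of any continuous $\phi$ satisfying (\ref{eq.optics}). All $O(\cdot)$ terms are uniform in $\lambda\in I$ and in the directions involved.

\emph{Lower bound.} Let $\omega_*$ minimize $Q$. Since $Q(\omega_*)\leq Q(\theta)$ and $f$ is Lipschitz, we have $|\omega_*-\theta|=O(\eps)$. For $t>2M\eps$, the point $x=\omega_*+t\theta$ lies outside the support of $w$. For $0\leq t\leq2M\eps$, the identity $|x|^2=(1+t)^2-t|\omega_*-\theta|^2$ gives
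$$
(|x|-1)/\eps=t/\eps+O(\eps^2),\qquad f_\eps(x/|x|)=f(\omega_*)+O(\eps^2).
$$
By (\ref{eq.delay}), the integral in (\ref{eq.optics}) equals $\eps g_*+\eps gf(\omega_*)+O(\eps^3)$. Since $\theta\cdot\omega=1-\frac12|\omega-\theta|^2$, we obtain
\begin{equation}\label{eq.low}
\max_\Sp\phi\geq1-\eps g_*-\min Q-O(\eps^3).
\end{equation}

\emph{Upper bound.} Let $r_1=1+M\eps$. Given $\omega,\zeta\in\Sp$, choose a unit vector $e$ with $e\cdot(\zeta-\omega)=|\zeta-\omega|$. On the shell $1/2\leq r\leq2$, define
$$
\Xi(r\xi)=\int_1^r\mathsf n(s\xi)\,ds+\eps\,e\cdot\xi,\qquad\xi\in\Sp.
$$
The radial derivative of $\Xi$ is $\mathsf n\geq1$. Its tangential gradient is $O(\eps)$, because that of $\mathsf n$ is bounded and vanishes outside a shell of width $M\eps$. Hence $|\nabla\Xi|\leq(1+O(\eps^2))\mathsf n$.

The difference $\Xi(r_1\zeta)-\Xi(\omega)$ is $O(\eps)$, while any path from $\omega$ that leaves the shell $1/2\leq r\leq2$ has length at least $1/2$. Consequently, $\ell(\omega,r_1\zeta)\geq\Xi(r_1\zeta)-\Xi(\omega)-O(\eps^3)$. By (\ref{eq.delay}), this says that
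$$
\ell(\omega,r_1\zeta)\geq M\eps+\eps g_*+\eps gf(\zeta)+\eps|\zeta-\omega|-O(\eps^3).
$$
We also have $r_1\theta\cdot\zeta\leq\theta\cdot\zeta+M\eps$. By (\ref{eq.optics}), for each $\omega$ there is therefore a $\zeta$ with
\begin{equation}\label{eq.up}
\phi(\omega)\leq1-\eps g_*-Q(\zeta)-\eps|\zeta-\omega|+O(\eps^3).
\end{equation}

\emph{Conclusion.} If $\omega$ maximizes $\phi$ on $\Sp$, then (\ref{eq.low}) and (\ref{eq.up}) give
$$
Q(\zeta)+\eps|\zeta-\omega|\leq\min Q+O(\eps^3).
$$
Thus $|\zeta-\omega|=O(\eps^2)$, and comparison with $Q(\theta)$ gives $|\zeta-\theta|=O(\eps)$. It follows that $Q(\omega)=Q(\zeta)+O(\eps^3)$. Hence $Q(\omega)\leq\min Q+C_0\eps^3$ for some constant $C_0$. Take $C=C_0+1$.

Fix $\eps$, and suppose that the distance in the statement stays away from zero along a sequence $(R_j,\lambda_j,\theta_j)$ with $R_j\to\infty$. Pass to a subsequence satisfying the assumptions of Lemma \ref{le:optics}. Its limit is $K_q(\lambda,\nu)$, with $\nu$ carried by $\operatorname{argmax}_\Sp\phi$. Since $Q_{\lambda_j,\theta_j}\to Q_{\lambda,\theta}$ uniformly, this set lies in $T_{\lambda_j}(\theta_j)$ for large $j$. The functions $K_q(\lambda_j,\nu)$ have the same limit, which is a contradiction.
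\end{proof}

\subsection{Proof of Proposition \ref{prop:focus}}

Choose $\eta\in(0,\delta/2)$ such that $\|K_q(\lambda,\omega)-K_q(\lambda,\omega')\|\leq\delta/2$ whenever $\lambda\in I$ and $|\omega-\omega'|\leq\eta$. By Lemma \ref{le:dense}, we can choose $g$ as above with
$$
0\leq g\leq2\ \text{ on }I,\qquad g\geq1\ \text{ on }I\cap J,\qquad g\leq\eta^2/100\ \text{ on }I\setminus J'.
$$
Let $C$ be the constant of Lemma \ref{le:lens}. Take $\eps\leq\eta$ small enough for that lemma, and such that $242C\eps\leq\eta^2/4$. Put $N=\lceil10/\eps\rceil$, so that $10\leq N\eps\leq11$.

Apply Lemma \ref{le:lens} $N$ times in succession, each time to the potential just constructed. At each application, take $R$ so large that the result is a $\delta$-extension and the error is at most $\delta/(2N)$. Call the final potential $q'$. By induction and convexity, $K_{q'}(\lambda,\theta)$ is within $\delta/2$ of the closed convex hull of the functions $K_q(\lambda,\theta_N)$, where $\theta_N$ ranges over the endpoints of the chains
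$$
\theta_0=\theta,\qquad\theta_{i+1}\in T_\lambda(\theta_i),\quad 0\leq i<N.
$$
It remains to locate these endpoints.

Comparing $\theta_{i+1}$ with the competitor $\theta_i$, we get
$$
\tfrac12|\theta_{i+1}-\theta_i|^2+\eps gf(\theta_{i+1})\leq\eps gf(\theta_i)+C\eps^3.
$$
Summation and the Cauchy--Schwarz inequality give
$$
|\theta_N-\theta|^2\leq2N\big(\eps gf(\theta)+CN\eps^3\big)\leq22\,g(\lambda)f(\theta)+\eta^2/4.
$$
Recall that $f\leq\pi$. If $\theta\in P$ or $\lambda\notin J'$, the right side is at most $\eta^2$, which proves (i). In all cases,
\begin{equation}\label{eq.travel}
|\theta_N-\theta|\leq7\sqrt{f(\theta)}+\eta,
\end{equation}
which proves (ii).

Now let $\lambda\in J$. Use instead the competitor obtained by moving $\theta_i$ a geodesic distance $\min(\eps,f(\theta_i))$ toward a nearest point of $P$. Since $g(\lambda)\geq1$ and $C\eps\leq1/6$,
$$
f(\theta_{i+1})\leq(f(\theta_i)-\eps)^++\eps/2+C\eps^2\leq(f(\theta_i)-\eps)^++2\eps/3.
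$$
So $f(\theta_i)$ drops by at least $\eps/3$ at each step until it is below $\eps$, and it stays below $\eps$ afterwards. As $N\eps/3>\pi$, we conclude that $f(\theta_N)<\eps\leq\eta$. By (\ref{eq.travel}), a point of $P$ nearest to $\theta_N$ belongs to $D(\theta)$. Replacing $\theta_N$ by this point changes $K_q(\lambda,\theta_N)$ by at most $\delta/2$. This proves (iii). \qed

\end{document}
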